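# Learning with many experts: model selection when the majority is wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are often judged by their agreement with a panel of experts, but experts tend to fail on the same sample units. Can one find the best classifier when, on many units, most of the panel is wrong? We show that one correct answer per unit is enough, provided the experts differ in ability and their relative abilities are stable. The number of correct experts may depend arbitrarily on the features, and the experts may be dependent. We construct an explicit surrogate loss for any number of labels and estimate its parameters without true labels. For two labels and $d$ experts, we show that the minimax regret of model selection, above a minimal sample size, has order

$$u+\frac{\eta}{\tau}+\frac1\tau\sqrt{\frac Vn}+\frac1{d\tau^2\sqrt n}.$$

Here $u$ is the probability that no expert is right, $\tau$ is the spread of the abilities, $\eta$ is their variation across units and $V$ is the VC-dimension. The surrogate also estimates the risks themselves and makes the sparse fitting of a standard latent label model a convex problem.

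## 1 Introduction

When true labels are unavailable, classifiers must be compared using labels from imperfect experts. Izbicki and Stern (2013), extending Lam and Stork (2003), select the classifier that disagrees least with the experts. This is consistent if the errors of the classifiers are uncorrelated with those of the experts, or if there are many experts with uncorrelated errors. They ask how to estimate the risk and the experts' mean error rate, and how to handle other losses.

Both conditions are doubtful when some units are harder than others. In the model that Izbicki and Stern fit, the log-odds that an expert is right is an ability plus a function of the features. Unless this function is constant, the errors of any two experts are correlated. On hard units most experts can be wrong, and both their score and majority vote then reward a classifier for repeating the mistake.

Later guarantees for evaluation without labels mostly use the model of Dawid and Skene (1979), in which experts are independent given the true label (Jaffe et al., 2015; Bonald and Combes, 2017; Hanada and Futami, 2026). Guarantees that allow varying difficulty require the crowd to be no worse than chance on every unit (Shah et al., 2021; Lee and Valiant, 2021; Dorner and Hardt, 2024). Liu et al. (2023) identify feature-dependent noise from three labels, given the law of the votes at each feature value. Prelec et al. (2017) can overrule a majority by asking experts to predict each other. Additive models of ability and difficulty have been fitted and studied empirically (Zhou et al., 2015; Wullschleger et al., 2026). We know of no finite-sample guarantee for model selection from votes alone that allows arbitrary difficulty and wrong majorities.

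Here we give such a guarantee and prove that it is optimal. We score a label by the mean ability of the experts who chose it, and use their number only for normalization. If relative abilities are known and constant, the resulting loss is exactly unbiased on the units where some expert is right. The error floor therefore drops from the probability that the majority is wrong to the probability that everyone is wrong.

Three ingredients are borrowed. Removing a unit effect by conditioning on a total goes back to Rasch (1960) and Andersen (1970). Rost (1990) used it with latent classes, and Zhou et al. (2015) proposed the underlying invariance as a principle for crowdsourcing. Unbiased losses for constant noise rates appear in Natarajan et al. (2013). Finally, we recover three reliabilities from their pairwise products, as in Bonald and Combes (2017).

Section 2 presents the score and its minimax theory. Section 3 treats independent experts and sparse fitting. Section 4 works through two examples.

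## 2 Model Selection

Each of $n$ i.i.d. sample units has features $X$, an unobserved true label $Z\in\{0,\dots,K-1\}$ and labels $Y=(Y_1,\dots,Y_d)$ from $d\ge2$ experts. The *tally* $H$ records the number $H_\ell$ of votes for each label $\ell$. Thus $H_Z$ experts are right.

Let $\{z^\lambda:\lambda\in\Lambda\}$ be a countable set of classifiers, fixed independently of this sample. The risk is $R(\lambda)=E\,L(z^\lambda(X),Z)$, and the *regret* of a selection $\hat\lambda$ is $E\,R(\hat\lambda)-\inf_\lambda R(\lambda)$. If $K=2$, then $L$ is any loss with values in $[0,1]$ and $V\ge1$ is the VC-dimension of $\Lambda$. If $K>2$, then $L$ is the 0-1 loss, $\Lambda$ is finite and $V=\log_2|\Lambda|\ge 1$.

A vector in $\mathbb R^d$ is *centered* if its entries sum to zero. For centered vectors we write
$$\langle v,w\rangle=\frac1{d-1}\sum_jv_jw_j,\qquad \|v\|^2=\langle v,v\rangle,\qquad v(J)=\sum_{j\in J}v_j .$$
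We fix $B\ge4$ and $0<\kappa\le1/3$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $B$ and $\kappa$. In particular, they do not depend on $d$ or $K$.

**Assumption 1.** Each unit has an unobserved centered random vector $A$ such that, among vectors $y$ with tally $H$,
$$P(Y=y\mid X,Z,H,A)\ \propto\ \exp\Big\{\sum_jA_j\,\mathbb I(y_j=Z)\Big\}.$$

The joint law of $(X,Z,H)$ is unrestricted. For two labels, Assumption 1 holds whenever the experts are independent given $(X,Z)$, with any error probabilities in $(0,1)$. One takes $A$ to be the centered log-odds of being right. The assumption is preserved if the law of the votes is reweighted by any function of the tally, so it allows herding. For more labels, it also says that the wrong answers are spread exchangeably among the wrong experts.

**Assumption 2.** There are a fixed centered vector $\alpha$ and numbers $0<\tau\le1$ and $\eta\ge0$ such that
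$$\|\alpha\|\ge\tau,\qquad \|\alpha\|_\infty,\ \|A\|_\infty\le B\tau,\qquad E(A_j-\alpha_j)^2\le\eta^2\ \text{ for all }j.$$

We call $\alpha$ the *abilities*. A difficulty shared by all experts, however large, contributes nothing to $\eta$.

**Assumption 3.** $P(H_Z=0)\le u$.

We now define the score. For $1\le s\le d-1$, let $E_{b,s}$ denote expectation over a set $J$ of $s$ experts drawn with probability proportional to $e^{b(J)}$. For a centered working vector $a\neq0$, put
$$m_s(a,b)=E_{b,s}\Big[\frac{a(J)}s-\frac{a(J^c)}{d-s}\Big]=\frac d{s(d-s)}E_{b,s}\,a(J),\qquad m_s=m_s(a,a).$$
So $m_s$ is the expected gap in mean ability between the right and the wrong experts when $s$ are right. It is positive (Appendix B).

Suppose the vote is not unanimous. For each label $\ell$ that received votes, let $\bar a_\ell$ be the mean of $a_j$ over its voters, and set
$$\rho_\ell=\frac{1/m_{H_\ell}}{\sum_{\ell'}1/m_{H_{\ell'}}},\qquad \phi_\ell=\rho_\ell+\frac{\bar a_\ell-\sum_{\ell'}\rho_{\ell'}\bar a_{\ell'}}{m_{H_\ell}}.$$
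The sums run over labels with votes. Labels without votes get $\phi_\ell=\rho_\ell=0$, and a unanimous label gets $\phi_\ell=\rho_\ell=1$. The weights $\phi_\ell$ sum to one but can be negative. For two labels and a split vote,
$$\phi_1=\frac{m_{H_0}+\bar a_1-\bar a_0}{m_{H_0}+m_{H_1}}.\tag{1}$$
The score is
$$\hat S_a(\lambda)=\frac1n\sum_{i=1}^n\sum_\ell\phi_\ell(Y^{(i)})\,L(z^\lambda(X^{(i)}),\ell),$$
truncated to $[0,1]$. We select its minimizer, whose regret is at most $2E\sup_\lambda|\hat S_a(\lambda)-R(\lambda)|$.

One more assumption lets us learn the abilities from the votes. Let $p=2$ if $K=2$, and $p=4$ otherwise.

**Assumption 4.**

(a) $\alpha_1-\alpha_2\ge\kappa\tau$.

(b) There are $3p/2$ disjoint pairs of experts, not necessarily known, whose abilities differ by at least $\kappa\tau$.

(c) With probability at least $\kappa$, both $Z$ and some other label receive at least $\max(p,\kappa d)$ votes.

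Part (a) is used only to choose between $\alpha$ and $-\alpha$. For two labels it can be replaced by the condition that the average expert beats a coin on split votes (Remark 1 in Appendix B). Parts (b) and (c) can hold with six experts for two labels, and with twelve for any number of labels.

**Theorem 1.** *Under Assumptions 1–3, for every centered $a$ with $\|a-\alpha\|_\infty\le\tau/2$,*
$$E\sup_{\lambda\in\Lambda}|\hat S_a(\lambda)-R(\lambda)|\le u+C\Big(\frac\eta\tau+\frac1\tau\sqrt{\frac Vn}+\delta(a)\Big),$$
*where $\delta(a)=\|a-\alpha\|+\tau^{-2}|\langle a,a-\alpha\rangle|$. The same bound, with $V=1$, holds for the sample mean of $1-\sum_\ell\phi_\ell H_\ell/d$ as an estimator of $\bar\epsilon=d^{-1}\sum_jP(Y_j\ne Z)$.*

**Theorem 2.** *Suppose Assumptions 1–4 hold and $n\ge C\tau^{-2p}\log d$. Compute the estimate $\hat a$ of Appendix A from the votes on three quarters of the sample, and the score from the remaining quarter. Then*
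$$E\sup_{\lambda\in\Lambda}|\hat S_{\hat a}(\lambda)-R(\lambda)|\le u+C\Big(\frac\eta\tau+\frac1\tau\sqrt{\frac Vn}+\delta_n\Big),\qquad \delta_n=\begin{cases}1/(d\tau^2\sqrt n),&K=2,\\ 1/(\tau^4\sqrt n),&K>2.\end{cases}$$

**Theorem 3.** *Let $K=2$ and $d\ge6$, and use the 0-1 loss. For every $\Lambda$ of VC-dimension $V$ and every selection procedure, some law satisfying Assumptions 1–4 gives regret at least*
$$c\min\Big\{1,\ u+\frac\eta\tau+\frac1\tau\sqrt{\frac Vn}+\frac1{d\tau^2\sqrt n}\Big\}.$$
*The first three terms remain if $\alpha$ is known. A procedure that uses only features and tallies has worst-case regret at least $1/4$, even if $u=\eta=0$.*

The proofs are in Appendix B. Theorems 2 and 3 determine the minimax regret for two labels, simultaneously in all parameters, once $n\ge C\tau^{-4}\log d$. If the abilities are stable and their spread is of constant order, the rate is $u+\sqrt{V/n}$. This is the rate for true labels, plus the probability that nobody gave the true label. Not knowing the abilities costs only a constant factor unless $\tau<1/(d\sqrt V)$.

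The last sentence of Theorem 3 covers majority vote and the score of Izbicki and Stern. With known abilities, Theorems 1 and 3 show that uniformly consistent selection is possible exactly when $u\to0$, $\eta/\tau\to0$ and $n\tau^2/V\to\infty$.

## 3 Model Description and Sparse Fitting

In this section $K=2$ and $\sigma(t)=1/(1+e^{-t})$. Consider the following model.

1. Each unit has a latent variable $\Theta$ that measures how easy it is. The law of $(X,Z,\Theta)$ is arbitrary.
2. Given $(X,Z,\Theta)$, the experts are independent, and expert $j$ is right with probability $\sigma(\alpha_j+\Theta)$.

We take $\alpha$ as in Assumption 2. Then Assumptions 1 and 2 hold with $A=\alpha$ and $\eta=0$. The model of Izbicki and Stern is the case where $\Theta$ is affine in $X$ and $Z$ follows a logistic regression.

The lower bounds in Theorem 3 use dependent experts. Independent experts with bounded difficulty allow a better rate, which the same score attains.

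**Theorem 4.** *In this model, let $\alpha$ be known and $|\Theta|\le B$. Put $r_n=\sqrt{V/(n\min\{1,d\tau^2\})}$. Minimizing $\hat S_\alpha$ has regret at most $C(r_n+e^{-cd})$. Under the 0-1 loss, every procedure has worst-case regret at least $c\min\{1,r_n+e^{-Cd}\}$.*

Hence, for large $n/V$, order $\tau^{-2}+\log(n/V)$ experts are necessary and sufficient to match the rate of true labels.

We turn to fitting. Izbicki and Stern maximize an $L_1$-penalized likelihood by EM, which requires a model for $\Theta$ and can stop at a local maximum. Instead, let $U$ indicate that the vote is split, and solve the convex problem
$$\hat\beta\in\arg\min_{\|b\|_1\le r}\ \frac1n\sum_{i=1}^nU^{(i)}\Big\{\log\big(1+e^{b^\top X^{(i)}}\big)-\phi_1(Y^{(i)})\,b^\top X^{(i)}\Big\}+\lambda\|b\|_1 .$$
Here $X\in\mathbb R^q$ and $\lambda$ is the penalty. Song et al. (2020) study convex fitting of this kind for known noise rates that do not depend on the features.

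**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $U$ is independent of $Z$ given $X$, and $P(Z=1\mid X)=\sigma(\beta^\top X)$. Suppose $\beta$ has $s_0$ nonzero entries, $\|\beta\|_1\le r$, $\|X\|_\infty\le1$ and $E[UXX^\top]\succeq\mu I$ with $\mu>0$. Let $a$ be as in Theorem 1 and $0<\zeta<1$. There are $C_1,C_2$, depending only on $B,r,\mu$, such that for $\lambda=C_1\tau^{-1}\sqrt{\log(2q/\zeta)/n}$, with probability at least $1-\zeta$,*
$$\|\hat\beta-\beta\|_2\le C_2\Big(\frac1\tau\sqrt{\frac{s_0\log(2q/\zeta)}n}+\frac\eta\tau+\delta(a)\Big).$$

The condition on $U$ holds in the model above whenever $\Theta$ is a function of $X$. This function need not be sparse, smooth or bounded, and it is never estimated. There is no term in $u$, because unanimous units are discarded. The fit is therefore consistent with a fixed panel. Two experts suffice if $\alpha$ is known, and six suffice under Assumption 4, with $\hat a$ computed on separate units.

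## 4 Examples

The numbers in this section are calculated directly from the model. Take three experts with $(e^{\alpha_1},e^{\alpha_2},e^{\alpha_3})=(2,1,1/2)$, two labels and $a=\alpha$.

### 4.1 A Split Vote

Every split vote has one dissenter. Equation (1) gives the following weights.

| Dissenter | 1 | 2 | 3 |
|---|---|---|---|
| Probability, if the dissenter is right | 4/7 | 2/7 | 1/7 |
| Probability, if the dissenter is wrong | 1/7 | 2/7 | 4/7 |
| Weight of the dissenter's label | 5/3 | 1/2 | −2/3 |

The weight has mean 1 under the first row and 0 under the second, whatever the difficulty of the unit.

### 4.2 Easy and Hard Units

Let a binary feature mark a quarter of the units as hard. Take $e^\Theta=1/2$ on hard units, $e^\Theta=8$ on the others, and $P(Z=1\mid X)=0.9$. This is an instance of the model of Izbicki and Stern, with $\bar\epsilon\approx0.26$.

One classifier always predicts 1 and has risk 0.1. Another predicts 0 on hard units only and has risk 0.3. If a score gives mean weight $w$ to the true label on hard units, it estimates the difference in risk as $0.2(2w-1)$. We enlarge the panel with independent copies of the three experts.

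| Score | $w$ for $d=3$ | Difference for $d=3$ | Difference as $d\to\infty$ |
|---|---|---|---|
| Mean disagreement | 31/90 | −0.062 | −0.062 |
| Majority vote | 4/15 | −0.093 | −0.2 |
| $\hat S_\alpha$ | 11/15 | 0.093 | 0.2 |

The first two scores prefer the worse classifier. For ours, $w=1-(4/15)^{d/3}$, so the difference exceeds 0.199 at $d=15$.

## 5 Conclusions and Future Work

Differences in ability carry information about the true label that a shared difficulty does not distort. Using it, one can estimate risks, select models and estimate the experts' error rate, even where the majority is wrong. Unanimous error and unstable relative abilities are the two remaining sources of bias, and Theorem 3 shows that neither can be removed.

Some questions remain. We do not know whether the sample size condition in Theorem 2 is sharp, nor whether its last term is sharp for $K>2$. Theorem 4 is sharp only for known abilities. An expert's individual preference for one of two labels counts toward $\eta$ here, and it would be useful to estimate such preferences instead. We have not tested the method on real annotations, where the size of $\eta/\tau$ will determine its usefulness.

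# Appendix

## A Estimation of the Abilities

A pair of experts who disagree acts as a single expert whose reliability does not depend on difficulty. For a pair $g=(j,k)$ of distinct experts, write
$$v_g=v_j-v_k,\qquad t_g(v)=\tanh(v_g/2),\qquad t_g=t_g(\alpha),\qquad D_g=\operatorname{sign}(Y_j-Y_k)\in\{-1,0,1\}.$$
Split the sample into four parts of size $\lfloor n/4\rfloor$. A bar denotes a mean over one part.

**Step 1.** Let $g,h$ be disjoint pairs. If $K=2$, put $N_{gh}=D_gD_h$ and $W_{gh}=D_g^2D_h^2$.

If $K>2$, take further pairs $g',h'$ so that all four are disjoint. Let $\mathcal E$ be the event that all four pairs disagree and use the same two labels. Put $W_{gh}=D_{g'}D_{h'}\mathbb I_{\mathcal E}$ and $N_{gh}=D_gD_hW_{gh}$, choosing $g',h'$ to maximize $|\bar W_{gh}|$ on part 1.

In both cases, $M_{gh}=\bar N_{gh}/\bar W_{gh}$ estimates $t_gt_h$.

**Step 2.** On part 1, choose disjoint pairs $g_1,g_2,g_3$ maximizing $\min_{i\ne i'}|M_{g_ig_{i'}}|$.

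**Step 3.** With the ratios from part 2, put
$$\hat t_{g_1}=\big|M_{g_1g_2}M_{g_1g_3}/M_{g_2g_3}\big|^{1/2},\qquad \hat t_{g_i}=M_{g_1g_i}/\hat t_{g_1}\quad(i=2,3).$$
For $j\ge2$, take the first $g_i$ disjoint from $(j,1)$ and set $b_j=2\operatorname{artanh}(M_{(j,1)g_i}/\hat t_{g_i})$. Set $b_1=0$. Replace $b$ by $-b$ if $b_2>0$, and center the result to obtain $a$. If any of these operations is undefined, or $a=0$, the score is set to zero. If $K>2$, return $\hat a=a$.

**Step 4.** If $K=2$, we correct the length of $a$. Averaging over all disjoint $g,h$, put
$$F=\operatorname{avg}\,a_ga_h\{N_{gh}-t_g(a)t_h(a)W_{gh}\},\qquad G=\operatorname{avg}\,W_{gh}.$$
Using part 3, let $\hat\chi$ be the point of $[1-\frac1{8B},1+\frac1{8B}]$ whose square is closest to $1+\bar F/(\|a\|^4\bar G)$. Take $\hat\chi=1$ if $\bar G=0$. Return $\hat a=\hat\chi a$.

These steps take time polynomial in $n$ and $d$. So does computing the weights, since $E_{a,s}\,a(J)$ is the logarithmic derivative at $t=1$ of the coefficient of $x^s$ in $\prod_j(1+xe^{ta_j})$.

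## B Proofs

The argument has four steps. We first compute the conditional mean of $\phi$. Next, we bound its size and its sensitivity to $a$, uniformly in the tally. We then analyze $\hat a$. Finally, we construct laws that the votes cannot distinguish. Throughout, $\mathcal G$ is the $\sigma$-field generated by $(X,Z,H,A)$.

**Lemma 1.** *For every label $\ell$,*
$$E[\phi_\ell\mid\mathcal G]=\psi\,\mathbb I(\ell=Z)+(1-\psi)\rho_\ell,$$
*where $\psi=0$ if $H_Z=0$, $\psi=1$ if $H_Z=d$, and $\psi=m_{H_Z}(a,A)/m_{H_Z}$ otherwise.*

*Proof.* Unanimous votes and labels without votes are immediate. If the vote is split and $H_Z=0$, all arrangements of the votes are equally likely. Each $\bar a_\ell$ then has mean zero, which gives the claim.

Now let $0<s=H_Z<d$. The set $J$ of correct experts has probability proportional to $e^{A(J)}$. Given $J$, the other votes are arranged uniformly on $J^c$. With $w=E_{A,s}\,a(J^c)/(d-s)$, it follows that
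$$E[\bar a_\ell\mid\mathcal G]=w+m_s(a,A)\,\mathbb I(\ell=Z).$$
Therefore $E[\phi_\ell\mid\mathcal G]=\rho_\ell+m_s(a,A)\{\mathbb I(\ell=Z)-\rho_Z\}/m_{H_\ell}$. Since $\rho_Z/m_{H_\ell}=\rho_\ell/m_s$, this is the stated expression. ∎

The next lemma is a finite-sample relative of the covariance approximation of Hájek (1964).

**Lemma 2.** *For $b\in\mathbb R^d$ and $1\le s\le d-1$, there are positive $\omega_{jk}$ with $|\log\omega_{jk}|\le10\|b\|_\infty$ such that, for all $v,w$,*
$$\Gamma_b(v,w):=\frac d{s(d-s)}\operatorname{Cov}_{b,s}(v(J),w(J))=\frac1{d(d-1)}\sum_{j<k}\omega_{jk}(v_j-v_k)(w_j-w_k).$$

*Proof.* Let $I_j=\mathbb I(j\in J)$ and $c_{jk}=-\operatorname{Cov}(I_j,I_k)$. Since $\sum_jI_j$ is constant,
$$\operatorname{Cov}(v(J),w(J))=\sum_{j<k}c_{jk}(v_j-v_k)(w_j-w_k),\qquad \sum_{j\ne k}c_{jk}=\sum_jP(j\in J)P(j\notin J).$$
Put $x_j=e^{b_j}$. Let $e_i$ be the elementary symmetric polynomials in all the $x$'s, and $e'_i$ those that omit $x_j,x_k$. The four joint probabilities of $(I_j,I_k)$ give
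$$c_{jk}=x_jx_k\,\{(e'_{s-1})^2-e'_{s-2}e'_s\}/e_s^2 .$$
Inside the braces, a monomial in which $2i$ variables appear exactly once has coefficient $\binom{2i}i-\binom{2i}{i-1}\ge0$. So the numerator has nonnegative coefficients and degree at most two in each variable. Exchanging two variables thus changes it by a factor of at most $e^{4\|b\|_\infty}$. Two exchanges carry any pair to any other. Hence every $c_{jk}$ is within a factor $e^{8\|b\|_\infty}$ of their mean.

In the same way, $P(j\in J)$ is within a factor $e^{2\|b\|_\infty}$ of $s/d$. Since $\sum_jP(j\notin J)=d-s$, the mean of the $c_{jk}$ is within that factor of $s(d-s)/\{d^2(d-1)\}$. ∎

If all $\omega_{jk}$ equal one, the right side in Lemma 2 is $\langle v,w\rangle$ for centered $v,w$. Also $m_s(a,0)=0$, and the derivative of $b\mapsto m_s(a,b)$ in direction $w$ is $\Gamma_b(a,w)$. Integrating from $0$ to $a$ shows that $m_s$ is within a factor $e^{10\|a\|_\infty}$ of $\|a\|^2$.

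Now let $\|a-\alpha\|_\infty\le\tau/2$. Then $\|a\|\ge\tau/4$ and $\|a\|_\infty\le(B+1)\tau$, so
$$c\tau^2\le m_s\le C\tau^2,\qquad |\phi_\ell|\le C/\tau.\tag{2}$$
On the segment from $a$ to $A$ we have $|\omega_{jk}-1|\le C\tau$. By Cauchy–Schwarz,
$$|m_s(a,A)-m_s-\langle a,A-a\rangle|\le C\tau\|a\|\,\|A-a\|.$$
Dividing by $m_s$ and writing $A-a=(A-\alpha)+(\alpha-a)$ gives
$$|1-\psi|\le C\{\delta(a)+\|A-\alpha\|/\tau\}\quad\text{on }\{H_Z>0\}.\tag{3}$$

**Proof of Theorem 1.** Truncation only reduces the error, so we ignore it. Let $f_\lambda=\sum_\ell\phi_\ell L(z^\lambda(X),\ell)$. The loss lies in $[0,1]$, $\rho$ is a probability vector and $E\|A-\alpha\|^2\le2\eta^2$. Lemma 1 and (3) therefore give
$$|Ef_\lambda-R(\lambda)|\le E|1-\psi|\le u+C\{\delta(a)+\eta/\tau\}.$$

For $K=2$, the functions $f_\lambda$ have envelope $\Phi=|\phi_0|+|\phi_1|$, and $|f_\lambda-f_{\lambda'}|\le\Phi\,\mathbb I(z^\lambda\ne z^{\lambda'})$. Apply the covering bound for VC-classes to the measure proportional to $\Phi^2dQ$. It bounds the $L^2(Q)$ covering number at radius $\varepsilon\|\Phi\|_{L^2(Q)}$ by $(C/\varepsilon)^{CV}$, for every $Q$ and $0<\varepsilon<1$. The uniform entropy inequality then gives
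$$E\sup_\lambda|\bar f_\lambda-Ef_\lambda|\le C\sqrt{V\,E\Phi^2/n}\tag{4}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). By (2), $\Phi\le C/\tau$.

For $K>2$, $f_\lambda=1-\phi_{z^\lambda(X)}$ is bounded by $C/\tau$. Hoeffding's inequality and a union bound give the same order.

For $\bar\epsilon$, use the $\mathcal G$-measurable loss $1-H_\ell/d$ in the bias bound. The resulting summand is again bounded by $C/\tau$. ∎

**Lemma 3.** *Condition on $\mathcal G$, on the unordered answers within some disjoint pairs, and on the answers of all other experts. Then the $D_g$ of these pairs are independent, with means $\xi_gt_g(A)$. Here $\xi_g=1$ if the pair disagrees and $Z$ is its larger answer, $\xi_g=-1$ if it disagrees and $Z$ is its smaller answer, and $\xi_g=0$ otherwise.*

*Proof.* Swaps within pairs preserve the tally, and the weight in Assumption 1 factors over the pairs. If exactly one of $j,k$ is right, the odds that it is $j$ are $e^{A_j-A_k}$. Otherwise a swap leaves the weight unchanged. ∎

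**Lemma 4.** *For every sufficiently small constant $c_0$ the following holds. Under the conditions of Theorem 2, if $\eta\le c_0\tau$, there is an event $\Omega$ determined by parts 1 and 2 with $P(\Omega^c)\le C/(d\tau^p\sqrt n)$. The vector $a$ of Step 3 satisfies*
$$\|a-\alpha\|_\infty\le C'c_0\tau\ \text{ on }\Omega,\qquad E\big[\|a-\alpha\|\,\mathbb I_\Omega\big]\le C\big(\eta+\tau^{1-p}/\sqrt n\big),$$
*where $C'$ does not depend on $c_0$.*

*Proof.* We use $|t_g|,|t_g(A)|\le B\tau$ and $E|t_g(A)-t_g|\le\eta$. For $K=2$, Lemma 3 gives $EN_{gh}=E[t_g(A)t_h(A)W_{gh}]$. For $K>2$, the four pairs share one value $\xi$ on $\mathcal E$. Thus $EW_{gh}=E[\xi^2t_{g'}(A)t_{h'}(A)\mathbb I_{\mathcal E}]$, and $EN_{gh}$ is the same expectation with the extra factor $t_g(A)t_h(A)$. In both cases,
$$|EN_{gh}-t_gt_h\,EW_{gh}|\le C\tau^{p-1}\eta.\tag{5}$$

Next we bound the denominator. Given $\mathcal G$, exchanging two experts' answers changes the probability of a vote vector by a factor of at most $e^{2B\tau}$. On the event in Assumption 4(c), let $\ell$ be such an other label. For an ordered list of $2p$ distinct experts, consider the conditional probability that the first $p$ vote $Z$ and the rest vote $\ell$. Its mean over lists is at least $(\kappa/p)^{2p}$, because $H_Z-i$ and $H_\ell-i$ are at least $\kappa d/p$ for $i<p$. Any two lists differ by at most $2p$ exchanges, so each of these probabilities is at least $c$.

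For $K=2$ this gives $EW_{gh}\ge c$. For $K>2$, the pairs $g,h$ meet at most four of the six pairs in Assumption 4(b). Taking two of the others as $g',h'$ gives $|EW_{gh}|\ge c\tau^2-C\tau\eta$. So in both cases some admissible choice has $|EW_{gh}|\ge c\tau^{p-2}$.

Let $\Omega$ be the event that, on both parts and for all choices of pairs, $\bar N$ and $\bar W$ are within $c_0\tau^p$ of their expectations. Hoeffding's inequality gives
$$P(\Omega^c)\le8d^{2p}\exp\{-c_0^2\tau^{2p}\lfloor n/4\rfloor/2\}.$$
This is at most $C/(d\tau^p\sqrt n)$ under the condition on $n$. On $\Omega$, the selected denominators are at least $c\tau^{p-2}$ in absolute value on both parts. By (5),
$$|M_{gh}-t_gt_h|\le C\tau\eta+C\tau^{2-p}\big(|\bar N_{gh}-EN_{gh}|+|\bar W_{gh}-EW_{gh}|\big)\le Cc_0\tau^2,\tag{6}$$
with constants free of $c_0$.

By (6) and Assumption 4(b), the pairs chosen in Step 2 have $|t_{g_i}t_{g_{i'}}|\ge c\tau^2$, and hence $|t_{g_i}|\ge c\tau$. Let $\Delta_j$ be the largest error among the four ratios used for $b_j$, and let $\varsigma=\operatorname{sign}t_{g_1}$. Then
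$$\hat t_{g_i}=\varsigma t_{g_i}\{1+O(\Delta_j/\tau^2)\},\qquad b_j=\varsigma(\alpha_j-\alpha_1)+O(\Delta_j/\tau).$$
The second equation uses that artanh is Lipschitz near $[-\tanh B,\tanh B]$. By Assumption 4(a), the sign rule in Step 3 removes $\varsigma$. This proves the bound in supremum norm.

Finally, part 1 determines which eight means of part 2 enter $b_j$, and each has variance at most $C/n$. So (6) gives $E[\Delta_j^2\mathbb I_\Omega]\le C(\tau^2\eta^2+\tau^{4-2p}/n)$. Averaging over $j$ completes the proof. ∎

**Proof of Theorem 2.** The error is at most one, so we may assume $\eta\le c_0\tau$ and discard $\Omega^c$. By Theorem 1 applied to part 4, it suffices to check that $\|\hat a-\alpha\|_\infty\le\tau/2$ on $\Omega$ and to bound $E[\delta(\hat a)\mathbb I_\Omega]$. For $K>2$, both follow from Lemma 4 and $\delta(a)\le C\|a-\alpha\|/\tau$.

Let $K=2$, and condition on parts 1 and 2 within $\Omega$. Put $\varepsilon=\|a-\alpha\|/\tau$ and $\chi=\langle a,\alpha\rangle/\|a\|^2$. For small $c_0$, $\chi$ lies in the interval of Step 4 and $\|\hat a-\alpha\|_\infty\le\tau/2$. Since $\chi a$ is the projection of $\alpha$ on $a$,
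$$\delta(\hat a)\le\tau\varepsilon+C|\hat\chi-\chi|.\tag{7}$$

*The mean of $F$.* By (5),
$$EF=\operatorname{avg}\,a_ga_h\{t_gt_h-t_g(a)t_h(a)\}\,EW_{gh}+O(\tau^3\eta).$$
The exchange argument in Lemma 4 gives $EW_{gh}=\{1+O(\tau)\}EG$ and $EG\ge c$. The term in braces is at most $C\tau\{|(a-\alpha)_g|+|(a-\alpha)_h|\}$ in absolute value. This bound has mean $O(\tau^2\varepsilon)$ both over disjoint and over overlapping $g,h$. The overlapping ones form a fraction at most $4/d$ of all $(g,h)$. With $\pi(v)=\operatorname{avg}_g a_gt_g(v)$, we obtain
$$EF/EG=\pi(\alpha)^2-\pi(a)^2+O\big(\tau^3\eta+\tau^4(\tau+1/d)\varepsilon\big).$$
Now $\operatorname{avg}_ga_gv_g/2=\langle a,v\rangle$. On the relevant range, $\tanh(x/2)-x/2$ is $O(\tau^3)$ and has derivative $O(\tau^2)$. Hence
$$\pi(\alpha)^2-\pi(a)^2=\|a\|^4(\chi^2-1)+O(\tau^6\varepsilon).$$

*The second moment of $F$.* Let $\tilde D_g=D_g-\xi_gt_g(A)$. Then
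$$F=(\operatorname{avg}_ga_gD_g)^2+O(\tau^2/d+\tau^4),\qquad \operatorname{avg}_ga_gD_g=\operatorname{avg}_ga_g\tilde D_g+O(\tau^2).$$
By Lemma 3, a product of four $\tilde D$'s has mean zero if one pair is disjoint from the other three. The remaining quadruples involve at most six experts, so they form a fraction $O(d^{-2})$. Thus $E(\operatorname{avg}_ga_g\tilde D_g)^4\le C\tau^4/d^2$, and
$$\sqrt{EF^2}\le C(\tau^2/d+\tau^4).$$

*Conclusion.* The event $\bar G<EG/2$ has probability at most $C/n$. Outside it,
$$|\bar F/\bar G-EF/EG|\le C|\bar F-EF|+C|EF|\,|\bar G-EG|,$$
and the right side has mean at most $C\sqrt{EF^2/n}$. Also $|\hat\chi-\chi|\le|1+\bar F/(\|a\|^4\bar G)-\chi^2|$. Combining these bounds with (7),
$$E[\delta(\hat a)\mid\text{parts 1 and 2}]\le C\Big\{\frac\eta\tau+\Big(\tau+\frac1d\Big)\varepsilon+\frac1{\sqrt n}+\frac1{d\tau^2\sqrt n}\Big\}.$$
Lemma 4 gives $E[\varepsilon\mathbb I_\Omega]\le C\{\eta/\tau+1/(\tau^2\sqrt n)\}$, and the theorem follows. ∎

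**Remark 1.** For $K=2$, Assumption 4(a) can be replaced by $E[U(2H_Z/d-1)]\ge\kappa$. Indeed, $m_s(-a,-a)=m_{d-s}(a,a)$. So by (1), changing $a$ to $-a$ negates $U(2\phi_1-1)(2H_1/d-1)$, while $\hat\chi$ is unchanged. For the correct sign, this statistic has mean at least $\kappa/2$ on $\Omega$, by Lemma 1 and (3). Choose the sign that makes its mean on part 3 positive. By (2) and Markov's inequality, this fails with probability at most $C/(\tau\sqrt n)$.

**Proof of Theorem 3.** We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose laws are indexed by $\{-1,1\}^v$, and each wrongly guessed coordinate adds at least $\Delta$ to the regret. Suppose neighboring laws of one observed unit have squared Hellinger distance $h^2=\sum(\sqrt P-\sqrt{P'})^2\le1/(4n)$. Then the worst-case regret is at least $v\Delta/4$. Recall also that
$$h^2\le\sum\frac{(P-P')^2}{P+P'}\le2h^2.$$

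Let $\alpha$ have $\lfloor d/2\rfloor$ entries $2\tau$, including the first, and $\lfloor d/2\rfloor$ entries $-2\tau$, including the second. Any remaining entry is zero. Unless stated otherwise, $A=\alpha$ and $X$ is a single point at which $\Lambda$ offers both predictions. The wrong prediction there costs $|E(2Z-1)|$.

A *neutral* unit has $H_1=\lfloor d/2\rfloor$ and a uniform $Z$ independent of $X$. Such units do not affect differences in risk. In each construction, all mass not otherwise assigned is neutral. This is at least half the mass, so Assumption 4 holds.

A *lone* unit has $H_1=1$. Its dissenter has law $P_A(j)\propto e^{A_j}$ if $Z=1$, and law $P_{-A}$ if $Z=0$. It suffices to obtain each term separately.

*The term $u$.* With probability $\min(u,1/2)$, all experts vote 1. On these units, $Z=1$ under one law and $Z=0$ under the other. The observed laws coincide.

*The term $\eta/\tau$.* Make half the units lone, with $P(Z=1)=(1+\varepsilon)/2$ among them. On lone units with $Z=1$, let $A$ be the centered vector with
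$$P_A=\frac{P_\alpha+\varepsilon P_{-\alpha}}{1+\varepsilon}.$$
The dissenter then has law $(P_\alpha+P_{-\alpha})/2$, whatever $\varepsilon$ is. Since $P_{-\alpha}/P_\alpha=1+O(\tau)$, the vector $A$ exists for $|\varepsilon|\le c$ and satisfies $\|A-\alpha\|_\infty\le C|\varepsilon|\tau$. Taking $\varepsilon=\pm c\min(1,\eta/\tau)$ gives two admissible laws with the same observations and $E(2Z-1)=\varepsilon/2$.

*The term $\tau^{-1}\sqrt{V/n}$.* Let $X$ be uniform on $V$ shattered points. At each point make half the units lone, with $P(Z=1)=(1\pm\varepsilon)/2$ among them and a separate sign for each point. Then $\Delta=\varepsilon/(2V)$, and neighboring laws satisfy
$$h^2\le\frac{\varepsilon^2}{2V}\sum_j\frac{\{P_\alpha(j)-P_{-\alpha}(j)\}^2}{P_\alpha(j)+P_{-\alpha}(j)}\le\frac{C\varepsilon^2\tau^2}V.$$
Take $\varepsilon=c\min\{1,\tau^{-1}\sqrt{V/n}\}$.

*The last term.* We may assume $d\tau\le1$, since otherwise the previous term is larger. For $t=1\pm\varepsilon$ with $0<\varepsilon\le1/2$, use abilities $t\alpha$ and $A=t\alpha$. A third of the units are lone, with $E(2Z-1)=1/(2t)$ among them. A sixth have $Z=0$ and a unanimous correct vote. Overall $E(2Z-1)=(1/t-1)/6$. Its two values have opposite signs and size at least $\varepsilon/9$.

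The law of the tally does not depend on $t$. Given a split tally, let $J$ be the set voting 1 and $T=\alpha(J)$, so that $|T|\le1$. Let $E_0$ refer to uniform $J$, and put $f(t)=e^{tT}/E_0e^{tT}$. Relative to the uniform law, $J$ has density
$$\tfrac12(1+\nu/t)f(t)+\tfrac12(1-\nu/t)f(-t)\ \ge c,$$
with $\nu=0$ on neutral units and $\nu=1/2$ on lone units.

We have $f(0)=1$ and $f'(0)=T$. With moments under the density $f(t)$ indexed by $t$,
$$|f''(t)|=f(t)\,\big|(T-E_tT)^2-\operatorname{Var}_tT\big|\le C(T^2+E_0T^2)\qquad(|t|\le2).$$
The linear part of $f$ contributes $1+\nu T$ to the density, which is free of $t$. So the two densities differ by at most $C\varepsilon(T^2+E_0T^2)$. Convex moments under sampling without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4), which gives $E_0T^4\le Cd^2\tau^4$. Thus $h^2\le C\varepsilon^2d^2\tau^4$. Take $\varepsilon=c\min\{1,1/(d\tau^2\sqrt n)\}$.

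*Tallies alone.* Make half the units lone. On them, $Z=1$ under one law and $Z=0$ under the other. The law of $(X,H)$ is the same in both cases, and the wrong prediction costs $1/2$. Under one of the two laws it is made with probability at least $1/2$. ∎

**Proof of Theorem 4.** Each expert gives either label with conditional probability at least $\sigma(-2B)$. Hence $P(H_Z=0)\le e^{-cd}$. Comparison with a binomial also gives $E(1+H_\ell)^{-1}\le C/d$. On a split vote, Lemma 2 and (2) give
$$E[(\bar a_1-\bar a_0)^2\mid\mathcal G]=m_{H_Z}^2+\frac d{H_0H_1}\Gamma_\alpha(\alpha,\alpha)\le C\tau^4+C\tau^2\Big(\frac1{H_0}+\frac1{H_1}\Big).$$
By (1), $E\Phi^2\le C\{1+1/(d\tau^2)\}$. Lemma 1 and (4) now give the upper bound.

For the term $r_n$, let $\Theta=0$, let $X$ be uniform on $V$ shattered points, and let $P(Z=1\mid X)=(1\pm\varepsilon)/2$. The vote laws under the two labels are products, so their squared Hellinger distance is at most $C\min(1,d\tau^2)$. Neighboring laws thus have $h^2\le C\varepsilon^2\min(1,d\tau^2)/V$. Apply Assouad's lemma with $\varepsilon=c\min(1,r_n)$.

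For the exponential term, let $X$ be a single shattered point and put $t=e^{-\Theta}$. The set $J$ of wrong experts has probability
$$\frac{t^{|J|}e^{-\alpha(J)}}{\prod_j(1+te^{-\alpha_j})}.$$
The vector of numerators is a polynomial of degree $d$ in $t$. Its constant coefficient is the point mass at "all right". Since $\alpha$ is centered, its leading coefficient is the point mass at "all wrong".

Interpolate at $t_i=1+i/d$, $0\le i\le d$. The constant and leading coefficients of the Lagrange basis polynomials have size at most $(2d)^d/\{i!(d-i)!\}\le(4e)^d$. The denominators above are at most $e^{Cd}$. So, under either true label, the point mass at "all vote 1" is a signed combination of the $d+1$ vote laws. Its coefficients sum to one and have size at most $e^{Cd}$.

Subtracting the two combinations gives a signed measure on the $2(d+1)$ values of $(Z,\Theta)$. It has mass $1$ on $Z=1$ and mass $-1$ on $Z=0$, and it induces the zero measure on votes. Add $\pm\varepsilon$ times this measure to the uniform law on these values, where $\varepsilon=e^{-C'd}$ and $C'$ is large. The results are two probability laws with identical observations and $P(Z=1)=1/2\pm\varepsilon$. ∎

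**Proof of Theorem 5.** Let $\nabla$ be the gradient at $\beta$ of the unpenalized objective. Put $\Sigma=E[UXX^\top]$, let $\hat\Sigma$ be its sample version, and let $v=\hat\beta-\beta$.

Conditional independence gives $E[U\{\sigma(\beta^\top X)-Z\}X]=0$. Hence $E\nabla=E[U(Z-\phi_1)X]$. With two labels, $U=1$ implies $H_Z>0$. Lemma 1, (3) and Cauchy–Schwarz therefore give
$$|v^\top E\nabla|\le C\{\eta/\tau+\delta(a)\}\sqrt{v^\top\Sigma v}.$$

On the constraint set, the Hessian is at least $2c_r\hat\Sigma$, where $c_r=e^{-r}/8$. Since $\|v\|_1\le2r$,
$$v^\top\hat\Sigma v\ge v^\top\Sigma v-2r\|\hat\Sigma-\Sigma\|_{\max}\|v\|_1 .$$
By (2), Hoeffding's inequality and a union bound, a large enough $C_1$ ensures that, with probability at least $1-\zeta$,
$$\|\nabla-E\nabla\|_\infty+2rc_r\|\hat\Sigma-\Sigma\|_{\max}\le\lambda.$$
On this event, comparing the objective at $\hat\beta$ and at $\beta$ yields
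$$c_r\,v^\top\Sigma v\le|v^\top E\nabla|+\lambda\big(\|v\|_1+\|\beta\|_1-\|\hat\beta\|_1\big)\le|v^\top E\nabla|+2\lambda\sqrt{s_0}\,\|v\|_2 .$$
The result follows from $\mu\|v\|_2^2\le v^\top\Sigma v$. ∎
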